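# Law of addition for spectral correlations of independent concentrated random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of a deterministic Hamiltonian and a fixed number of independent $N\times N$ random matrices. Each random term is bounded in norm and obeys a Poincaré inequality with constant of order $1/N$. No invariance and no independence of entries is assumed. We prove that at fixed non-real energies the fluctuation of the spectrum splits, as $N\to\infty$, into one contribution from each summand and an independent Gaussian field. The covariance of this field is given by explicit diffuson and Cooperon determinants, which yields a law of addition for the connected two-point function. The law follows from a general theorem: under the same hypotheses, traces of centered alternating products obey Wick's rule up to $O(N^{-1/2})$, and only ladder diagrams contribute. We also show that the sum of two unitarily invariant models with uniformly convex polynomial potentials has the universal Brézin–Zee correlation only when both are Gaussian.

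---

The statistical theory of spectra began in the 1950s with Wigner's calculation [1] of the density of levels of a large random Hamiltonian. The correlation between levels turned out to be more robust than the density. For a Hermitian matrix with weight $e^{-N\operatorname{Tr}V(\varphi)}$ whose spectrum fills one interval, the smoothed correlation depends on $V$ only through the end points [2,3].

Pastur [4] found the density of levels of a deterministic matrix plus a Gaussian one. Zee [5] considered

$$H=H_0+\varphi_1+\dots+\varphi_r,\tag{1}$$

with $H_0$ deterministic and the $\varphi_\alpha$ independent and unitarily invariant. He obtained the density from a law of addition for "Blue's functions", the functional inverses of the Green's functions. This law is Voiculescu's free convolution [6]. Zee ended by asking whether it extends to the correlation function and its universality.

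The answers found since then depend on the ensemble. For unitarily invariant summands there is a diagrammatic treatment [7] and the theory of second-order freeness [8], and the mesoscopic fluctuations are known as well [9]. Orthogonally invariant matrices obey a different rule [10], and Wigner matrices in general obey neither [11]. Block Gaussian matrices have a formula of their own [12]. These results rest on Haar integration, on Gaussian calculus, or on independence of the entries. Second-order Poincaré inequalities [13] prove Gaussian fluctuations for smooth functions of independent variables, but do not identify the variance. At the level of the density, a small covariance is known to suppress the crossing diagrams of a Gaussian matrix [14].

In this paper we show that none of this structure is needed. The argument of [5] uses two facts: gluons of different types do not interact, and their lines do not cross. The first is independence. We replace the second by a consequence of concentration of measure, which is accurate enough to give the correlation function. Theorem 1 is second-order freeness, with the deterministic matrices as coefficients, for arbitrary independent ensembles satisfying (2) below. Theorem 2 sums its diagrams for the Hamiltonian (1). Theorem 3 decides when universality survives in the two problems of [5], for uniformly convex polynomial potentials.

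We first fix notation. $\operatorname{Tr}$ is the unnormalized trace and $\|\cdot\|$ the operator norm. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We put $X^\circ=X-\mathbb EX$ and $\operatorname{Cov}(X,Y)=\mathbb E X^\circ Y^\circ$.

The $\varphi_\alpha$ are independent Hermitian $N\times N$ matrices. For some $K\ge1$ and all $C^1$ functions $f$ we assume

$$\|\varphi_\alpha\|\le K,\qquad \operatorname{Var}f(\varphi_\alpha)\le\frac KN\,\mathbb E|\nabla f(\varphi_\alpha)|^2 .\tag{2}$$

Unless we say otherwise, $K$ and $r\ge2$ do not depend on $N$. The Poincaré inequality in (2) holds in the following cases [15]:

- any weight $e^{-NU}$ on any linear space of Hermitian matrices, if the Hessian of $U$ is bounded below by a positive constant;
- Wigner matrices whose rescaled entries obey a uniform Poincaré inequality;
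- bounded matrices conjugated by a Haar element of $SU(N)$ or $SO(N)$;
- Lipschitz images of any of these.

If only $\mathbb E\|\varphi_\alpha\|$ is bounded, replace $\varphi_\alpha$ by $\chi(\varphi_\alpha)$. Here $\chi$ is smooth and bounded, $|\chi'|\le1$, and $\chi(x)=x$ on a large interval. The clipped matrix satisfies (2), and differs from $\varphi_\alpha$ with probability $O(e^{-c\sqrt N})$.

The Poincaré inequality passes to the joint law of the $\varphi_\alpha$. It has the standard consequence

$$\|f^\circ\|_q\le C_q\sqrt{K/N}\,\sup|\nabla f|,\tag{3}$$

where the supremum is over the support.

A *letter of type $\alpha$* is an $N\times N$ matrix $a=a(\varphi_\alpha)$ with $\mathbb Ea=0$. It is required to be $C^1$ near the support of $\varphi_\alpha$, and to satisfy on that support

$$\|a\|\le L,\qquad |da|\le L\,|d\varphi_\alpha| .$$

Centered polynomials in $\varphi_\alpha$ with bounded deterministic matrix coefficients are letters. So are centered resolvents at non-real energies. A *word* is a product $w=a_1\cdots a_k$ of $k\ge2$ letters in which cyclically adjacent letters have different types.

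For words $w=a_1\cdots a_k$ and $w'=b_1\cdots b_k$, with indices modulo $k$ and products ordered from left to right, define

$$c(w,w')=\sum_{s=1}^k\operatorname{Tr}\prod_{i=1}^k\mathbb E\,[a_i\otimes b_{s-i}^{T}]\;+\;\mathbf 1_{k\ge3}\sum_{s=1}^k\operatorname{Tr}\prod_{i=1}^k\mathbb E\,[a_i\otimes b_{s+i}],$$

$$m(w)=\operatorname{Tr}\Big(S\prod_{i=1}^{k/2}\mathbb E\,[a_i\otimes a_{i+k/2}]\Big).$$

Here $S$ exchanges the two factors of $\mathbb C^N\otimes\mathbb C^N$. We set $c=0$ for words of different lengths, and $m=0$ for odd $k$. The two sums in $c$ are ladders between two quark loops running in opposite directions or in the same direction. The term $m$ is a ladder closed into a Möbius strip.

**Theorem 1.** *Assume (2). Let $w_1,\dots,w_p$ be words with $\ell$ letters in total, and let $F_\alpha=F_\alpha(\varphi_\alpha)$ be arbitrary functions with $\|F_\alpha\|_2\le1$. Then*

$$\Big|\,\mathbb E\Big[\prod_\alpha F_\alpha\prod_{j}\operatorname{Tr}w_j\Big]-\prod_\alpha\mathbb EF_\alpha\;\sum_\pi\prod_{\{j\}\in\pi}m(w_j)\prod_{\{i,j\}\in\pi}c(w_i,w_j)\Big|\le\frac{C_\ell\,(KL^2)^{\ell/2}}{\sqrt N}.$$

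*The sum is over partitions $\pi$ of $\{1,\dots,p\}$ into singletons and pairs, and $C_\ell$ depends only on $\ell$. Moreover $m(w_j)$ and $c(w_i,w_j)$ are bounded uniformly in $N$.*

Thus the traces of words are asymptotically Gaussian. They are also asymptotically independent of any statistics $f_1(\varphi_1),\dots,f_r(\varphi_r)$, however irregular.

The proof does not use that $\varphi_\alpha$ is a single matrix. It may be any bounded random vector obeying the Poincaré inequality, for instance a tuple of coupled matrices. The bound remains useful for $K=O(\log N)$. By Klartag's theorem [16], this covers all boundedly supported log-concave laws whose covariance operator has norm $O(1/N)$.

A bound on the covariance alone would not suffice. Uniform permutation matrices satisfy the variance bound in (2) for linear $f$, but the trace of a product of two independent ones is asymptotically Poisson.

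The first step of the proof is to bound the gluon vertices. Let $(a_i)_{i\in I}$ be letters of one type $\alpha$, regarded as vectors in $\mathbb C^{N^2}$, and let a dot denote bilinear contraction. For $A\subset I$ write $a_A=\bigotimes_{i\in A}a_i$, and let $\kappa_A$ be the tensor of joint cumulants. Let $P_A$ be the Appell tensor, obtained by differentiating

$$\frac{\exp\sum_i\theta_i\cdot a_i}{\mathbb E\exp\sum_i\theta_i\cdot a_i}$$

once in each $\theta_i$, $i\in A$, at $\theta=0$. Then $P_\emptyset=1$, $P_{\{i\}}=a_i$, and $\mathbb EP_A=0$ for $A\neq\emptyset$. The generating function also gives

$$dP_A=\sum_{i\in A}da_i\otimes P_{A\setminus i},\qquad a_I=\sum_{A\subset I}P_A\otimes\mathbb Ea_{I\setminus A},\qquad \kappa_{A\cup j}=\mathbb E[P_A\otimes a_j]\quad(j\notin A).\tag{4}$$

**Lemma 1.** *Put $v=L\sqrt{2K/N}$ and $n=\#A$. For every deterministic tensor $u$ and every vector-valued function $F(\varphi_\alpha)$,*

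$$\|u\cdot P_A\|_2\le n!\,v^n|u|,\qquad \big|\mathbb E[P_A\otimes F]\big|\le n!\,v^n\big(\mathbb E|F|^2\big)^{1/2}.$$

*Proof.* We prove the first bound by induction, the case $n=0$ being trivial. For $n\ge1$ the function $f=u\cdot P_A$ is centered. By (4), $df=\sum_i g_i\cdot da_i$, where $g_i\in\mathbb C^{N^2}$ is the contraction of $u$ with $P_{A\setminus i}$.

Treating real and imaginary parts separately gives $|\nabla f|\le\sqrt2L\sum_i|g_i|$. Hence (2) yields

$$\|f\|_2\le v\sum_i(\mathbb E|g_i|^2)^{1/2}.$$

The induction hypothesis, applied to each coordinate of $g_i$, gives $(\mathbb E|g_i|^2)^{1/2}\le(n-1)!\,v^{n-1}|u|$. This proves the first bound.

For scalar $F$ the second bound follows from the first by Cauchy–Schwarz and duality. For vector $F$, sum the squares over its coordinates. ∎

Put $M=L\sqrt{2K}$. Since $|a_j|\le L\sqrt N$, Lemma 1 and (4) give, for $n\ge2$,

$$|\kappa_A|\le n!\,M^nN^{1-n/2}.\tag{5}$$

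This is the size that the cumulant tensors would have for a Wigner matrix.

We need one more property of the pair cumulant $\kappa=\mathbb E[a\otimes b]$. It has four legs, the row and column indices of $a$ and $b$. Dividing the legs into two groups turns $\kappa$ into a matrix. We claim that

$$\text{this matrix has norm at most }M^2N^{-1/2}\text{ if one group is a single leg, or the two legs of one letter.}\tag{6}$$

In the second case, $|\mathbb E(u\cdot a)(u'\cdot b)|\le v^2|u||u'|$. In the first case, contract a unit vector $x$ into a leg of, say, $b$. The result is $\mathbb E[a\otimes bx]$ or $\mathbb E[a\otimes b^Tx]$, which has norm at most $vL$ by Lemma 1.

**Lemma 2.** *Place a tensor at each vertex of a finite multigraph without loops, and sum over one index for each edge. Order the vertices, and view each tensor as a map from its legs joined to earlier vertices to its legs joined to later ones. The modulus of the sum is at most the product of the operator norms of these maps. In particular, it is at most the product of the Euclidean norms of the tensors.*

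*Proof.* The sum is the composition of these maps, each tensored with the identity on the edges that pass it by. ∎

*Proof of Theorem 1.* Write the traces in indices. By independence, the expectation is a contraction of the tensors $\mathbb E[F_\alpha a_{I_\alpha}]$, where $I_\alpha$ is the set of positions occupied by letters of type $\alpha$. By (4) and the moment–cumulant formula,

$$\mathbb E[F_\alpha a_{I_\alpha}]=\sum_{A\subset I_\alpha}\mathbb E[F_\alpha P_A]\otimes\sum_{\rho}\bigotimes_{B\in\rho}\kappa_B .$$

Here $\rho$ runs over partitions of $I_\alpha\setminus A$. Partitions containing a singleton vanish, because letters are centered.

The expectation is therefore a sum of networks, whose number depends only on $\ell$. No network has a loop, because adjacent letters have different types. By Lemma 1 and (5), a vertex carrying $n$ letters has Euclidean norm at most $n!M^n$. It has an extra factor $N^{-1/2}$ if it is $\mathbb E[F_\alpha P_A]$ with $A\ne\emptyset$, or $\kappa_B$ with $\#B\ge3$. By Lemma 2, all networks containing such a vertex fit into the error.

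What remains is $\prod_\alpha\mathbb EF_\alpha$ times a sum over pairings $\sigma$ of the positions that respect types. Each pair $\{i,\sigma i\}$ is a vertex with four legs.

Take two adjacent vertices $\mathsf p$ and $\mathsf q$. In Lemma 2, put $\mathsf q$ first and $\mathsf p$ second. By (6), the network fits into the error unless the legs of $\mathsf p$ that lead to $\mathsf q$ are either all four legs, or exactly one leg of each letter. We may therefore assume this for every ordered pair of adjacent vertices.

We claim that $\sigma$ then preserves adjacency of positions. Let $i$ and $j$ be adjacent, and put $\mathsf p=\{i,\sigma i\}$ and $\mathsf q=\{j,\sigma j\}$.

- If $\mathsf p$ and $\mathsf q$ share two edges, one of them joins $i$ to $j$. The other uses the other letter at each end, so it joins $\sigma i$ to $\sigma j$.
- If they share four edges, the four positions form two words of length two or one word of length four. In both cases $\sigma i$ and $\sigma j$ are adjacent.

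Thus $\sigma$ maps each cyclic word isomorphically onto a cyclic word.

If it maps a word onto a different word, the two have the same length $k$ and are matched by a reflection or a rotation. There are $2k$ such matchings for $k\ge3$, and two for $k=2$. Their values are the terms of $c$.

If it maps a word to itself, it fixes no position. It also exchanges no two adjacent positions, since these have different types. This excludes all reflections and leaves the half-turn. Its value is $m$, because $\operatorname{Tr}XY=\operatorname{Tr}S(X\otimes Y)$.

Matchings that do not respect types contribute zero to $c$ and $m$. The value of a network is the product over its components, which gives the stated sum. The bounds on $m$ and $c$ follow from (5) and Lemma 2. ∎

The theorem applies to any polynomial in the summands, and to general test functions.

**Corollary.** *Assume (2). Let $Q$ be a self-adjoint polynomial in the $\varphi_\alpha$ with deterministic matrix coefficients. Suppose that its degree, its number of terms and the norms of its coefficients are bounded in $N$. For a fixed real $f\in C^1(\mathbb R)$ put $T=\operatorname{Tr}f(Q)$ and*

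$$\mathcal R=T^\circ-\sum_\alpha\mathbb E[T^\circ\mid\varphi_\alpha].$$

*Then $\mathcal R$ is tight. For any tight statistics $f_\alpha(\varphi_\alpha)$, in every subsequential limit $\mathcal R$ is a centered Gaussian, possibly degenerate, and is independent of $(f_1,\dots,f_r)$.*

*Proof.* First let $f$ be a polynomial. In the trace of a monomial, merge cyclically adjacent factors of the same type, and write each factor as $x^\circ+\mathbb Ex$. Any term containing some $\mathbb Ex$ becomes shorter when that matrix is absorbed into a neighbor.

By induction, $T$ is a sum of traces of words and of terms that depend on at most one $\varphi_\alpha$. The latter do not contribute to $\mathcal R$. Theorem 1 with $p=1$ shows that $\mathbb E[(\operatorname{Tr}w)^\circ\mid\varphi_\alpha]$ is $O(N^{-1/2})$ in $L^2$. Now apply Theorem 1 with $F_\alpha=e^{i\theta_\alpha f_\alpha}$ and use the method of moments.

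In general $\|\mathcal R\|_2\le\|T^\circ\|_2\le C\sup|f'|$ by (3), with the supremum over a fixed interval containing the spectrum of $Q$. So we may approximate $f$ by polynomials in $C^1$. ∎

We now return to the Hamiltonian (1) and sum the ladders. Without symmetry, the Blue's function $B_\alpha$ is the inverse of the matrix function $\omega\mapsto\mathbb E(\omega-\varphi_\alpha)^{-1}$. Writing $\omega_\alpha$ for $B_\alpha(G)$, the law of addition of [5] becomes a system for $N\times N$ matrices:

$$\mathbb E(\omega_\alpha-\varphi_\alpha)^{-1}=G\quad(\alpha=1,\dots,r),\qquad \sum_\alpha\omega_\alpha-(r-1)G^{-1}=z-H_0 .\tag{7}$$

This is operator-valued subordination [17]. We include a proof of the bounds we need. Write $\operatorname{Im}X=(X-X^*)/2i$ and $\eta=|\operatorname{Im}z|$.

**Lemma 3.** *For $\operatorname{Im}z>0$, the system (7) has a unique solution with all $\operatorname{Im}\omega_\alpha>0$, and this solution is holomorphic in $z$. With $\Sigma_\alpha=\omega_\alpha-G^{-1}$,*

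$$\eta\le\operatorname{Im}\omega_\alpha\le Y:=\eta+rK^2/\eta,\qquad\|\Sigma_\alpha\|\le K+K^2/\eta .$$

*Proof.* Let $h_\alpha(\omega)=\omega-[\mathbb E(\omega-\varphi_\alpha)^{-1}]^{-1}$. In the space of square-integrable random vectors, let $\Pi$ project onto the constant vectors and put $\Pi'=1-\Pi$. The Schur complement formula gives

$$h_\alpha(\omega)=\mathbb E\varphi_\alpha+\Pi\varphi_\alpha\Pi'(\omega-\Pi'\varphi_\alpha\Pi')^{-1}\Pi'\varphi_\alpha\Pi .$$

So if $\operatorname{Im}\omega\ge\delta>0$, then $\operatorname{Im}h_\alpha\le0$ and $\|h_\alpha-\mathbb E\varphi_\alpha\|\le K^2/\delta$.

The system (7) is equivalent to

$$\omega_\alpha=z-H_0-\sum_{\beta\ne\alpha}h_\beta(\omega_\beta).\tag{8}$$

Consider the bounded convex domain

$$\operatorname{Im}\omega_\alpha>\eta/2,\qquad\|\omega_\alpha-z+H_0\|<r(K+2K^2/\eta).$$

The right side of (8) maps it holomorphically into a compact subset of itself. Every solution with $\operatorname{Im}\omega_\alpha>0$ lies in this domain. By the Earle–Hamilton theorem [18] there is exactly one fixed point, and iteration converges to it. The iterates started at $z-H_0$ are holomorphic and locally bounded in $z$, so the limit is holomorphic. The bounds follow from (8), since $\Sigma_\alpha=h_\alpha(\omega_\alpha)$. ∎

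For $\operatorname{Im}z<0$ we take the adjoint solution. Put $R_\alpha=(\omega_\alpha-\varphi_\alpha)^{-1}$ and

$$t_\alpha(z)=G^{-1}R_\alpha-1=(\varphi_\alpha-\Sigma_\alpha)R_\alpha .$$

By (7), $t_\alpha$ is centered. Also $\|t_\alpha\|\le(2K+K^2/\eta)/\eta$ and $dt_\alpha=(1+t_\alpha)\,d\varphi_\alpha\,R_\alpha$. Thus $t_\alpha$ is a letter. Its constant $L(\eta)$ is locally bounded, tends to zero as $\eta\to\infty$, and does not depend on $H_0$.

Define the *diffuson* and *Cooperon* rungs

$$D_\alpha=\mathbb E[t_\alpha(z)\otimes t_\alpha(z')^T],\qquad C_\alpha=\mathbb E[t_\alpha(z)\otimes t_\alpha(z')].$$

Let $\mathbf D$ and $\mathbf C$ be the $r\times r$ block matrices whose $(\alpha,\beta)$ blocks are $\mathbf 1_{\alpha\ne\beta}D_\beta$ and $\mathbf 1_{\alpha\ne\beta}C_\beta$. Both are traceless. Set

$$\begin{aligned}\Gamma(z,z')&=\sum_{k\ge2}\frac{\operatorname{Tr}\mathbf D^k}{k}+\sum_{k\ge3}\frac{\operatorname{Tr}\mathbf C^k}{k}\\&=-\log\det(1-\mathbf D)-\log\det(1-\mathbf C)-\tfrac12\operatorname{Tr}\mathbf C^2 .\end{aligned}\tag{9}$$

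Throughout, $\log\det$ is the sum of the principal logarithms of the eigenvalues. Finally, define

$$W(z)=\Big[\log\det(z-H)-\sum_\alpha\log\det\big(\omega_\alpha(z)-\varphi_\alpha\big)\Big]^\circ .$$

**Theorem 2.** *Assume (2), and let $H_0$ be any Hermitian matrix. The series (9) converge for all non-real $z,z'$, and $\Gamma$ is locally bounded uniformly in $N$. For each $p$ and any functions $F_\alpha(\varphi_\alpha)$ with $\|F_\alpha\|_2\le1$,*

$$\mathbb E\Big[\prod_\alpha F_\alpha\prod_{j=1}^pW(z_j)\Big]-\prod_\alpha\mathbb EF_\alpha\sum_{\text{pairings }\pi}\ \prod_{\{i,j\}\in\pi}\Gamma(z_i,z_j)\longrightarrow0\tag{10}$$

*as $N\to\infty$, locally uniformly in non-real $z_1,\dots,z_p$.*

*In particular, put*

$$\Lambda(z,z')=\operatorname{Cov}\big(\log\det(z-H),\log\det(z'-H)\big),$$

$$\Lambda_\alpha(\omega,\omega')=\operatorname{Cov}\big(\log\det(\omega-\varphi_\alpha),\log\det(\omega'-\varphi_\alpha)\big).$$

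*Then, locally uniformly,*

$$\boxed{\ \Lambda(z,z')=\sum_\alpha\Lambda_\alpha\big(\omega_\alpha(z),\omega_\alpha(z')\big)+\Gamma(z,z')+o(1).\ }\tag{11}$$

The covariance of $\operatorname{Tr}(z-H)^{-1}$ and $\operatorname{Tr}(z'-H)^{-1}$ is $\partial_z\partial_{z'}\Lambda$, and (11) may be differentiated. Every quantity on its right side is built from one- and two-point functions of the separate summands.

The separate contributions need not be Gaussian. For example, one may add $\xi/N$ times the identity to $\varphi_1$, with $\xi$ uniform on $[0,1]$. The remainder $W$ is always asymptotically Gaussian.

*Proof.* We first show that the ladders converge. Take $\operatorname{Im}z>0$; the other half-plane differs only by signs. Put $y_\alpha=\operatorname{Im}\omega_\alpha$ and $\Phi_\alpha(X)=\mathbb E\,t_\alpha Xt_\alpha^*$. Since $\operatorname{Im}R_\alpha=-R_\alpha y_\alpha R_\alpha^*$ and $t_\alpha$ is centered,

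$$\operatorname{Im}G^{-1}=\mathbb E(1+t_\alpha)y_\alpha(1+t_\alpha)^*=y_\alpha+\Phi_\alpha(y_\alpha).$$

Hence $\operatorname{Im}\Sigma_\alpha=-\Phi_\alpha(y_\alpha)$. The imaginary part of (8) now reads

$$\sum_{\beta\ne\alpha}\Phi_\beta(y_\beta)=y_\alpha-\eta\le\theta\,y_\alpha,\qquad\theta=\theta(z)=1-\eta/Y<1.\tag{12}$$

For a sequence $\alpha_1,\dots,\alpha_k$ with consecutive terms distinct, let $U=t_{\alpha_1}\cdots t_{\alpha_k}$, where each factor is built from a fresh independent copy of the matrices. Then $\mathbb E|U|^2=\operatorname{Tr}\Phi_{\alpha_1}\cdots\Phi_{\alpha_k}(1)$. Use $1\le y_{\alpha_k}/\eta$ and iterate (12). Summing over all such sequences gives

$$\sum\mathbb E|U|^2\le rN\,(Y/\eta)\,\theta^k .$$

Each block of $\mathbf C^k$ is a sum of terms $\mathbb E[U(z)\otimes U(z')]$. The same holds for $\mathbf D^k$, with $U(z')$ replaced by the transpose of the reversed product. By Cauchy–Schwarz and the spectral radius formula, both matrices have spectral radius at most $\vartheta=\sqrt{\theta(z)\theta(z')}<1$.

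By (5), $|\mathbf D|$ and $|\mathbf C|$ are locally bounded in $z,z'$, uniformly in $N$. The squared moduli of the eigenvalues of $\mathbf D$ sum to at most $|\mathbf D|^2$. Therefore

$$|\operatorname{Tr}\mathbf D^k|\le|\mathbf D|^2\vartheta^{k-2},$$

and likewise for $\mathbf C$. So $\Gamma$ is holomorphic and locally bounded, uniformly in $N$.

Next we express $W$ through words. From (7),

$$z-H=G^{-1}-\sum_\alpha(\varphi_\alpha-\Sigma_\alpha),\qquad(\varphi_\alpha-\Sigma_\alpha)G=t_\alpha(1+t_\alpha)^{-1}.$$

Let $\mathbf T$ be the block matrix with blocks $\mathbf 1_{\alpha\ne\beta}t_\beta$. Then $1-\mathbf T$ is the block diagonal matrix with entries $1+t_\alpha$, minus a matrix of block rank one. Hence

$$\begin{aligned}\det(1-\mathbf T)&=\det\Big(1-\sum_\alpha t_\alpha(1+t_\alpha)^{-1}\Big)\prod_\alpha\det(1+t_\alpha)\\&=\frac{\det(z-H)\,(\det G)^{1-r}}{\prod_\alpha\det(\omega_\alpha-\varphi_\alpha)} .\end{aligned}$$

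Choose $\eta_0$ so that $rL(\eta)\le\frac12$ for $\eta\ge\eta_0$. For such $z$ we may take logarithms. The multiple of $2\pi i$ that appears is constant on the convex set $\|\varphi_\alpha\|\le K$, and so disappears on centering. Thus

$$W(z)=-\sum_{k\ge2}\frac1k\sum_{\alpha_1,\dots,\alpha_k}\big(\operatorname{Tr}t_{\alpha_1}\cdots t_{\alpha_k}\big)^\circ,\tag{13}$$

where cyclically adjacent indices are distinct.

The $k$-th term of (13) has gradient at most $C\sqrt N\,(rL)^k$. By (3), its $L^q$ norm is at most $C_q2^{-k}$, uniformly in $N$. Also $\|\prod_\alpha F_\alpha\|_2\le1$ by independence. We may therefore truncate (13), apply Theorem 1, and remove the truncation after letting $N\to\infty$. Centering cancels the terms containing $m$.

For each sequence of types and each reflection or rotation, exactly one sequence of types in the second word matches it. So the $k$-th terms at $z$ and $z'$ contribute $(\operatorname{Tr}\mathbf D^k+\operatorname{Tr}\mathbf C^k)/k$ for $k\ge3$, and $\operatorname{Tr}\mathbf D^2/2$ for $k=2$. Terms of different lengths contribute nothing. This proves (10) when all $|\operatorname{Im}z_j|\ge\eta_0$.

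For any non-real $z$, each logarithm in $W(z)$ has gradient at most $C\sqrt N/\eta$. By (3), all moments of $W(z)$ are locally bounded, uniformly in $N$. The left side of (10) is therefore a normal family of holomorphic functions on $(\mathbb C\setminus\mathbb R)^p$. It tends to zero on an open subset of each component, and hence locally uniformly everywhere.

Finally, $\log\det(z-H)^\circ=W(z)+\sum_\alpha\log\det(\omega_\alpha-\varphi_\alpha)^\circ$. The terms of the last sum are independent and bounded in $L^2$. By (10) with $p=1$, they are asymptotically uncorrelated with $W$. Together with (10) for $p=2$, this gives (11). ∎

We now work through some special cases, beginning with the simplest. A deterministic summand has $t_\alpha=0$ and $\Lambda_\alpha=0$. It enters only through (7), as $H_0$ does.

Next suppose that $H_0$ and all the $\varphi_\alpha$ are real symmetric. By uniqueness in Lemma 3, $G$ and the $\omega_\alpha$ are symmetric, so $t_\alpha^T=Gt_\alpha G^{-1}$. Then $\mathbf C$ is similar to $\mathbf D$, and

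$$\Gamma=-2\log\det(1-\mathbf D)-\tfrac12\operatorname{Tr}\mathbf D^2 .$$

The familiar doubling for real matrices thus requires no orthogonal invariance.

Now let $r=2$ and $H_0=0$, with both summands unitarily invariant. By uniqueness, $G$ and the $\omega_\alpha$ are scalars. Write $s=1/G$, and let primes denote values at $z'$. Take $z\neq z'$ with large imaginary parts. Invariance gives $C_\alpha=p_\alpha+q_\alpha S$, where

$$p_\alpha N^2+q_\alpha N=\mathbb E\operatorname{Tr}t_\alpha\operatorname{Tr}t'_\alpha=O(1),$$

$$p_\alpha+q_\alpha N=\lambda_\alpha:=\frac1N\,\mathbb E\operatorname{Tr}t_\alpha t_\alpha' .$$

Hence $p_\alpha=O(N^{-2})$ and $q_\alpha=O(N^{-1})$, and the Cooperon sum in (9) tends to zero. The rung $D_\alpha$ has eigenvalue $\lambda_\alpha$ on $\sum_i e_i\otimes e_i$, and eigenvalue $p_\alpha$ on the orthogonal complement. Thus $\Gamma=-\log(1-\lambda_1\lambda_2)+o(1)$.

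The resolvent identity gives $1+\lambda_\alpha=(s-s')/(\omega_\alpha-\omega_\alpha')$. With $\omega_1+\omega_2=z+s$, it follows that

$$1-\lambda_1\lambda_2=(1+\lambda_1)(1+\lambda_2)\,\frac{z-z'}{s-s'} .$$

So (11) becomes

$$\Lambda+\log\frac{z-z'}{s-s'}=\sum_{\alpha=1,2}\Big[\Lambda_\alpha+\log\frac{\omega_\alpha-\omega_\alpha'}{s-s'}\Big]+o(1).\tag{14}$$

This is the known additivity of the second-order $R$-transform [8], recovered here as a special case.

We can now take up the question of universality. Let $\varphi$ have weight $e^{-N\operatorname{Tr}V}$, where $V$ is a real polynomial with $\inf V''>0$. Its spectrum fills an interval $[c-2a,c+2a]$. Define $u\sim z$ near infinity by $z=c+u+a^2/u$. We use two known facts.

First, the limiting Green's function is the part of $V'(c+u+a^2/u)$ consisting of negative powers of $u$ [19]. It is therefore a polynomial in $1/u$ of degree $\deg V-1$.

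Second [2,3],

$$\lim_{N\to\infty}\Lambda(z,z')=\log\frac{u-u'}{z-z'} .\tag{15}$$

We call a limiting correlation *universal* if it has the form (15) for some $a>0$ and $c\in\mathbb R$. Both sides of (15) vanish when either argument tends to infinity, so it is equivalent to compare their mixed derivatives.

**Theorem 3.** *Let $\varphi_1,\varphi_2$ be independent Hermitian matrices with weights $e^{-N\operatorname{Tr}V_\alpha}$, where the $V_\alpha$ are real polynomials with $\inf V_\alpha''>0$.*

*(a) The limiting correlation of $\varphi_1+\varphi_2$ is universal if and only if both potentials are quadratic.*

*(b) Let $H_0$ be bounded uniformly in $N$, with a limiting spectral distribution that is not a point mass. Then the limiting correlation of $H_0+\varphi_1$ is not universal.*

*Proof.* If both potentials are quadratic, the sum is Gaussian and (15) holds.

For the rest, treat case (b) by taking the second summand to be $UH_0U^*$ with $U$ Haar distributed. This does not change the law of the spectrum. Clipping the unbounded summands changes all covariances by $o(1)$. We may therefore pass to the limit in (14). The limiting $\omega_\alpha$ and $s$ are determined by $G_\alpha(\omega_\alpha)=1/s$ and $\omega_1+\omega_2=z+s$, where $G_\alpha$ are the limiting Green's functions of the summands.

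Define $u_\alpha$ by $\omega_\alpha=c_\alpha+u_\alpha+a_\alpha^2/u_\alpha$. For the summand $UH_0U^*$ take $a_\alpha=c_\alpha=0$, so that (15) correctly gives $\Lambda_\alpha=0$. Suppose that the sum is universal, with variable $u$. Then (14) becomes

$$\frac{u-u'}{s-s'}=\frac{u_1-u_1'}{s-s'}\cdot\frac{u_2-u_2'}{s-s'} .\tag{16}$$

Regard $u,u_1,u_2$ as analytic functions of $s$ near infinity. Write $u=s+\text{const}-P(s)$ with $P(s)=b/s+O(s^{-2})$, and define $P_\alpha,b_\alpha$ in the same way. As $s'\to\infty$,

$$\frac{u-u'}{s-s'}=1+\frac{P(s)}{s'}+\frac{sP(s)-b}{s'^2}+O(s'^{-3}).$$

At order $1/s'$, equation (16) gives $P=P_1+P_2$, and hence $b=b_1+b_2$. At order $1/s'^2$ it then gives $P_1P_2=0$. So $P_\alpha$ vanishes identically for some $\alpha$. This means that

$$G_\alpha=\frac1{u_\alpha+\text{const}} .$$

For the summand $UH_0U^*$ this would force a point mass, which is excluded. For a polynomial potential, $G_\alpha$ is a polynomial in $1/u_\alpha$. The constant must then vanish, and $V_\alpha$ is quadratic.

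Label this Gaussian summand $1$, with mean $\mu$ and variance $\sigma^2>0$. Then $z=\omega_2+\mu+\sigma^2G_2$. Since $P=P_2$, we have $u=u_2+e$ for a constant $e$. Compare the parts of $z=c+u+a^2/u$ that decay as $u_2\to\infty$:

$$\frac{a^2}{u_2+e}=\frac{a_2^2}{u_2}+\sigma^2G_2 .$$

In case (b) we have $a_2=0$ and $u_2=\omega_2$. Then $G_2$ is the Green's function of a point mass, a contradiction. In case (a) the right side is a polynomial in $1/u_2$. Hence $e=0$, $G_2$ has degree one, and $V_2$ is quadratic. ∎

The question raised in [5] thus has two answers. The law of addition extends to the correlation function, and under (2) it does so without any symmetry. The universal formula, in the setting of Theorem 3, survives addition only for two Gaussians.

Our results concern fixed non-real energies and fixed test functions. We have not treated mesoscopic scales. There we expect the eigenvalues of $\mathbf D$ and $\mathbf C$ near $1$ to restore the universal short-distance singularity. Hypothesis (2) also excludes entries with discrete laws and narrow band matrices. We leave these cases open.

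## Acknowledgement

Several ingredients are borrowed. The expansion in centered resolvents is the $T$-matrix expansion of the coherent potential approximation, and underlies Haagerup's proof of the additivity of the $R$-transform [20]. The determinant identity before (13) is of Ihara–Bass type [21]. Polynomials of Appell type were combined with a Poincaré inequality by Li and Liu [22]. The Gaussian behavior of an inner product of two independent log-concave vectors, which is analogous to the case of words of length two, was studied in [23]. The description of level correlations by diffusons and Cooperons goes back to Altshuler and Shklovskii [24].
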